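# A Near-optimal Adaptive Test on High-dimensional Parameters with Correlated Scores at Stringent Significance Levels

Claude

*Autonomous unpublished manuscript*

**Abstract:** Adaptive sum of powered score tests are meant to retain power whatever the association pattern. In genetics they are applied to correlated predictors at very small levels $\alpha$. We show that in this setting every symmetric function of the marginal scores can need an unbounded multiple of the necessary sample size. We propose instead the distance from the score vector to a convex set defined by its power sums. For $p$ normal scores with a known correlation matrix, the test has an explicit p-value that is valid in finite samples.

Suppose the effects have finite variance, exchangeable positions and random signs. For every correlation matrix, the test with $9/4$ times the sample size matches the expected log p-value of any competitor, up to $O(\sqrt{\log p})$ on the z-score scale. If no eigenvalue dominates and $\log(1/\alpha)/\log p\to\infty$, any factor above $9/4$ gives asymptotically the power of the most powerful test. A larger constant suffices when $\alpha\le 1/p$. The power result extends to logistic regression with Gaussian predictors of known covariance and vanishing total effect, with no restriction on $p/n$.

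*Key words and phrases:* Adaptive tests, Convex programming, High-dimensional testing, Linkage disequilibrium, Power envelope.

## 1. Introduction

Genetic association studies often test whether a large set of variants is related to an outcome. The number and sizes of the effects are unknown, and they determine which statistic is powerful. Wu, Xu and Pan (2019), following Pan et al. (2014) and Xu et al. (2016), addressed this in generalized linear models (GLMs) with the adaptive sum of powered score (aSPU) test. They derived its null distribution under weak dependence, so that small p-values could be obtained without heavy resampling. In their simulations it was always close to the best of the tests considered.

The question behind that work is whether one computable test can stay close to the best *possible* test, whatever the association pattern. The benchmark is the Neyman–Pearson test of an oracle who knows the effect sizes but not their positions or signs. Its likelihood ratio is a sum of exponentially many terms.

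Two features of the applications make the comparison difficult. Linkage disequilibrium gives the scores a correlation matrix with no prescribed structure. In addition, the levels are small: Wu, Xu and Pan test pathways of one to several thousand variants at level $3\times10^{-4}$, so $\alpha$ is of the order of $1/p$.

We show that power sums do lead to such a test, provided they are used as constraints. Our statistic is the size of the smallest fitted signal whose removal brings the power sums of the scores down to their null expectations. For normal scores with known correlation, and effects with exchangeable positions and random signs, we prove the following.

1. The test has a closed-form p-value that is valid for every correlation matrix (Theorem 1).
2. With effects $3/2$ times as large, it gives as much expected evidence as the oracle, up to $O(\sqrt{\log p})$. This is nonasymptotic and holds for every correlation matrix and every square-integrable distribution of effect sizes (Theorem 2).
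3. When $\log p=O\{\log(1/\alpha)\}$ and no eigenvalue dominates, a constant factor also gives the oracle's power (Theorem 3).
4. The aSPU test, even when exactly calibrated, does not have the property in item 3. Nor does any other symmetric function of the scores (Theorem 5).

Thus, under the conditions of item 3, adaptation and efficient computation together cost only a constant factor in sample size. Theorem 4 extends item 3 to logistic regression with Gaussian predictors and small total effect, against competitors that use the individual data.

Section 2 reviews existing tests. Section 3 gives the new test and its properties, Section 4 compares it with marginal tests, and Section 5 discusses limitations. All proofs are in the Supplementary Material at the end.

## 2. Some Existing Tests

Consider a GLM with response $Y$, covariates $\mathbb Z$, and an $n\times p$ matrix $\mathbb X$ of variables with coefficient $\beta$, where $p\ge2$. We test $H_0:\beta=0$. The usual model for the vector of standardized scores is

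$$U\sim N(\Sigma\delta,\Sigma),\tag{2.1}$$

where $\Sigma$ is a known, possibly singular, correlation matrix and $\delta$ contains the standardized effects.

Model (2.1) is exact in the normal linear model with known variance $\sigma^2$ and any fixed design. There $U_j=\tilde X_j^\top Y/(\sigma\|\tilde X_j\|)$ and $\delta_j=\|\tilde X_j\|\beta_j/\sigma$, where $\tilde X_j\neq0$ is the $j$th column after regressing out $\mathbb Z$. Since $\delta$ grows as $\sqrt n$, multiplying $\delta$ by $C$ corresponds to multiplying the sample size by $C^2$ at fixed $\Sigma$.

Write

$$L(\gamma,u)=\sum_{j=1}^p u_j^\gamma,\qquad L(\infty,u)=\max_j u_j^2 .$$

The aSPU test takes the smallest p-value of $L(\gamma,U)$ over a set of powers $\gamma$. Related tests are studied by He et al. (2021) and Zhang, Wang and Shao (2023). We call a test *marginal* if it is unchanged when $U_1,\ldots,U_p$ are permuted. Its form and critical value may depend on $\Sigma$. The aSPU test and higher criticism are both marginal.

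Several optimality results are available. For any design, the sum of squares is locally most powerful on average (Goeman, van de Geer and van Houwelingen, 2006). For independent scores, higher criticism attains the detection boundary of sparse mixtures (Donoho and Jin, 2004; Cai and Wu, 2014), and Kock and Preinerstorfer (2023) construct a test that is consistent whenever some $\ell_\gamma$-norm test is.

Detection boundaries under dependence or in regression are given by Hall and Jin (2010), Ingster, Tsybakov and Verzelen (2010), Arias-Castro, Candès and Plan (2011) and Mukherjee, Pillai and Lin (2015). Closest to our concern with small levels, Mukherjee and Sen (2020) study minimax error exponents in sparse linear regression. These regression and dependence results assume independent, weakly correlated or otherwise structured designs.

## 3. New Method

### 3.1 Testing With Normal Scores

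Let $J=\lceil\log(2p)\rceil$ and define the convex set

$$\mathcal K=\big\{u:\ L(1,u)=0,\quad L(\gamma,u)\le p\,(\gamma-1)!!\ \text{ for }\gamma=2,4,\ldots,2J,\quad L(\infty,u)\le2J\big\}.$$

The bounds for finite $\gamma$ are the null expectations. The *distance SPU* (dSPU) statistic and its p-value are

$$T(U)=\min\big\{(w^\top\Sigma w)^{1/2}:\ U-\Sigma w\in\mathcal K\big\},\tag{3.1}$$

$$P_{\rm dSPU}=\exp\{-(T-d_p)_+^2/2\},\qquad d_p=\{1+2(J+1)\log2\}^{1/2}.$$

Computing $T$ is one convex program. It needs no tuning parameter and no resampling. Constraining residual scores is familiar from the lasso, the Dantzig selector (Candès and Tao, 2007) and SLOPE (Bogdan et al., 2015). With the last constraint of $\mathcal K$ alone, the minimizer in (3.1) gives the lasso fit. With the constraint $\gamma=2$ alone, it gives a ridge fit.

**THEOREM 1.** *Under (2.1) with $\delta=0$, we have $\Pr(P_{\rm dSPU}\le\alpha)\le\alpha$ for every $\Sigma$ and every $\alpha\in(0,1)$.*

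Call a random vector $\delta$ *sign-exchangeable* if its law is invariant under permutations and sign changes of the coordinates. One example is an arbitrary fixed list of effect sizes placed at random positions with random signs. Another is a vector of i.i.d. symmetric effects. Probabilities below average over $\delta$, and competing tests may depend on its law.

Let $U=\Sigma\delta+\varepsilon$ and $U_c=(1+c)\Sigma\delta+\varepsilon$, with the same noise $\varepsilon\sim N(0,\Sigma)$. Let $\Lambda$ be the likelihood ratio of the law of $U$ to the null law. With $\|w\|_\Sigma^2=w^\top\Sigma w$, put

$$D=E\log\Lambda(U),\qquad R=E\|E(\delta\mid U)\|_\Sigma^2,\qquad \Delta=\|\delta\|_\Sigma^2-\|\delta\|^2 .$$

The next result compares the convex statistic with the oracle's likelihood ratio.

**PROPOSITION 1.** *Let $\delta$ be sign-exchangeable with $E\|\delta\|^2<\infty$. For every $\Sigma$ and all $c,t>0$,*

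$$\Pr\Big\{\frac{T(U_c)^2}{4c}\le\log\Lambda(U)+\frac\Delta2-t\Big\}\le e^{-t},\qquad E\,T(U_c)^2\ge\max(4cD,\ c^2R).$$

We measure the expected evidence of a p-value $P$ under effects $\delta$ on the z-score scale, by

$$\mathcal E(P;\delta)=\{2E\log(1/P)\}^{1/2}.$$

**THEOREM 2.** *In model (2.1), let $\Sigma$ be arbitrary, let $E\|\delta\|^2<\infty$, and let $P^*$ be any valid p-value.*

*(i) If $\delta$ is sign-exchangeable, then*

$$\mathcal E\big(P_{\rm dSPU};\tfrac32\delta\big)\ \ge\ \mathcal E(P^*;\delta)-d_p-\sqrt2 .$$

*(ii) If the $\delta_j$ are i.i.d. from any distribution, symmetric or not, the same holds with $\tfrac52$ in place of $\tfrac32$.*

**Remark 1.** The dimension enters only through $d_p$, which is the cost of not knowing the effect sizes. Suppose instead that the $\delta_j$ are independent and centered, with known and possibly different square-integrable laws. Replace $\mathcal K$ by $\{u:\sum_jE\exp(\delta_ju_j-\delta_j^2/2)\le p\}$. Then Theorems 1 and 2(i) hold with $(2\log 2)^{1/2}$ in place of $d_p$.

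We now compare power. Consider a sequence of problems, write $\ell=\log(1/\alpha)$, and introduce two conditions.

**C1.** $p\to\infty$ and $\limsup(\log p)/\ell\le\kappa$ for some $\kappa\in[0,\infty)$.

**C2.** $\lambda_{\max}(\Sigma)^2=o\{{\rm tr}(\Sigma^2)\}$.

Define $C_\kappa=1+\tfrac12\{1+(\kappa\log2)^{1/2}\}^2$. In particular, $C_0=3/2$ and $C_1<2.7$. Let ${\rm Pow}(\phi;\delta)$ denote the power of a test $\phi$ against $\delta$.

**THEOREM 3.** *Assume (2.1) and C1. Let $\delta$ be sign-exchangeable, and let $\phi$ be any sequence of level-$\alpha$ tests.*

*(i) Under C2, for every fixed $C>C_\kappa$,*

$${\rm Pow}({\rm dSPU};C\delta)\ge{\rm Pow}(\phi;\delta)-o(1).$$

*(ii) For arbitrary $\Sigma$, if $C\to\infty$ however slowly, then*

$${\rm Pow}({\rm dSPU};C\delta)\ge\min\{{\rm Pow}(\phi;\delta),1/2\}-o(1).$$

**Remark 2.** Because ${\rm tr}(\Sigma^2)\ge p$, condition C2 holds whenever $\lambda_{\max}(\Sigma)=o(\sqrt p)$. It allows duplicated variables, growing blocks, long-range correlation and rank much smaller than $p$. The theorem places no restriction on the sparsity or the sizes of the effects.

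The minimizer in (3.1) can also be used for prediction. Note that $R$ is the reduction in $\|\cdot\|_\Sigma^2$ risk, relative to estimating zero, achieved by the Bayes estimator based on $U$.

**COROLLARY 1.** *In the setting of Proposition 1, let $\hat w$ solve (3.1) for scores distributed as $N(2\Sigma\delta,\Sigma)$. If $R\ge d_p^2$, then*

$$E\|\delta\|_\Sigma^2-E\|\hat w/2-\delta\|_\Sigma^2\ge R/4-d_p\sqrt R/2 .$$

### 3.2 Testing With Nuisance Parameters in Logistic Models

Let $\psi(x)=e^x/(1+e^x)$. Suppose that, given $\mathbb X$, the binary responses are independent with

$$\Pr(Y_i=1\mid\mathbb X)=\psi(\eta_i+X_i\beta).$$

Here $\eta_i$ is the unknown contribution of the fixed covariates. Put $\mu_i=\psi(\eta_i)$. Let $\hat\mu$ be a vector of fitted values computed from $(Y,\mathbb Z)$, and let $r=Y-\hat\mu$. We apply dSPU to $U=\mathbb X^\top r/\|r\|$, and do not reject if $r=0$.

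**C3.** The rows $X_i$ are i.i.d. $N(0,\Sigma)$, with $\Sigma$ a known correlation matrix.

**C4.** As $n\to\infty$, $\max_i|\eta_i|$ stays bounded. The vector $\beta$ is a uniformly random signed permutation, independent of $\mathbb X$, of a fixed vector whose norm tends to zero. Under the alternative at which dSPU is evaluated, $\|\hat\mu-\mu\|^2=o_P(n)$.

**THEOREM 4.** *Under C3, $P_{\rm dSPU}$ is valid in finite samples whenever $Y$ is independent of $\mathbb X$.*

*Assume C1–C4. Let $\phi(Y,\mathbb X)$ be any sequence of tests that have level $\alpha$ whenever the $Y_i$ are mutually independent and independent of $\mathbb X$. Then, for every fixed $C>C_\kappa$,*

$${\rm Pow}({\rm dSPU};C\beta)\ge{\rm Pow}(\phi;\beta)-o(1).$$

**Remark 3.** The competitor may use all the individual data and may know the effect sizes. There is no condition relating $p$ to $n$. Wu, Xu and Pan assume $p=o(n^2)$ for their null approximation, although they do not require normal predictors or a known $\Sigma$.

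## 4. Comparison With Marginal Tests

One might hope to obtain Theorem 3 for aSPU itself, by using more powers and calibrating exactly under $\Sigma$. The next theorem rules this out.

**THEOREM 5.** *Let $p\to\infty$ through even values, with $\log p\le\ell\le p^{1/5}$. Let $\omega\to\infty$ with $\omega=o(\sqrt\ell)$. There are matrices $\Sigma$ satisfying C2, and i.i.d. centered normal effects $\delta$, such that in model (2.1)*

$${\rm Pow}({\rm dSPU};\delta)\to1,\qquad{\rm Pow}(\phi;\sqrt\omega\,\delta)\to0$$

*for every sequence of level-$\alpha$ marginal tests $\phi$.*

In the example, the scores share one weak factor. A rare excursion of that factor gives them the same histogram as a polygenic signal does. A marginal test must raise its threshold to allow for this event. The statistic $T$ distinguishes the two cases because it measures the cost of removing the excess.

## 5. Discussion

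Under the stated conditions, about $\log p$ power sums and one convex program give a test within a constant factor of the oracle's sample size. The factor does not depend on the association pattern or on the details of the correlation.

The results have several limitations. We do not know whether a polynomial-time test can reduce $3/2$ to $1$, and we do not claim the sharp constants known for special designs. The design-free allowance $d_p$ can make the test conservative at moderate levels. The power theorems require random signs; effects with a common direction are covered only by Theorem 2(ii). Logistic regression with fixed design or unknown $\Sigma$ is not treated. Finally, we have not assessed finite-sample performance by simulation.

## Supplementary Material

### S1. Preliminaries

Write $\Sigma=H^\top H$, where $H$ is a $k\times p$ matrix of rank $k$ with unit columns $h_j$. Model (2.1) is equivalent to

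$$W=\theta+G,\qquad\theta=H\delta,\qquad G\sim N(0,I_k),\qquad U=H^\top W .$$

Let $A=\{a:H^\top a\in\mathcal K\}$ and $F(w)={\rm dist}(w,A)$. Then $T(U)=F(W)$, and $F$ is even, convex and 1-Lipschitz. The log likelihood ratio is

$$f(w)=\log E_\theta\exp(w^\top\theta-\|\theta\|^2/2).$$

Besides Gaussian concentration and hypercontractivity, we use five known facts.

- **(F1)** An integrable convex function of $G$ is at most its mean with probability at least $1/2$ (Kwapień, 1994).
- **(F2)** For origin-symmetric convex sets $B_i$, $\Pr(G\in\cap_i B_i)\ge\prod_i\Pr(G\in B_i)$ (Royen, 2014).
- **(F3)** For such a set $B$ and any $x$, $\Pr(G+x\in B)\le\Pr(G\in B)$. This also holds for degenerate centered normal vectors (Anderson, 1955).
- **(F4)** $E\,{\rm dist}(G,B)^2\le2\log\{1/\Pr(G\in B)\}$, by the transportation inequality of Talagrand (1996).
- **(F5)** Let $(x_1,\ldots,x_p)$ be a uniform permutation of a fixed real vector. Then $E\prod_l g_l(x_l)\le\prod_l Eg_l(x_l)$ for nonnegative nondecreasing $g_l$ (Joag-Dev and Proschan, 1983).

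By a change of measure, any level-$\alpha$ test $\phi$ in an experiment with log likelihood ratio $f$ satisfies

$${\rm Pow}(\phi)\le\Pr{}_{\rm alt}(f>\ell-\sqrt\ell)+e^{-\sqrt\ell}.\tag{S.1}$$

### S2. Proof of Theorem 1

Let $A_0$ be defined as $A$ is, but without the constraint $\gamma=1$. By (F1), $G$ satisfies each even-power constraint with probability at least $1/2$. It violates the maximum constraint with probability at most $pe^{-J}\le1/2$. Hence (F2) gives $\Pr(G\in A_0)\ge2^{-(J+1)}$.

Let $V$ be the orthogonal complement of $H\mathbf 1$, so that $A=A_0\cap V$. Let $G_V$ be the projection of $G$ on $V$. By (F3), $\Pr(G_V\in A)\ge\Pr(G\in A_0)$. Applying (F4) within $V$ gives

$$EF(G)^2=E\|G-G_V\|^2+E\,{\rm dist}(G_V,A)^2\le d_p^2.\tag{S.2}$$

Gaussian concentration now yields $\Pr\{F(G)\ge d_p+t\}\le e^{-t^2/2}$. ∎

### S3. Proofs of Proposition 1, Theorem 2 and Corollary 1

**LEMMA 1.** *If $\delta$ is sign-exchangeable and $a\in A$, then $E\exp(a^\top\theta-\|\delta\|^2/2)\le1$.*

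*Proof.* Put $u=H^\top a$. For even $\gamma>2J$,

$$L(\gamma,u)\le2J\,L(\gamma-2,u)\le(\gamma-1)L(\gamma-2,u).$$

Thus $L(\gamma,u)\le p(\gamma-1)!!$ for all even $\gamma$. Summing the power series gives $p^{-1}\sum_j\cosh(bu_j)\le e^{b^2/2}$ for every real $b$.

Condition on the ordered magnitudes $b_1\ge\cdots\ge b_p$ of $\delta$, and let $j_l$ be the position of $b_l$. Averaging over signs and applying (F5) to the $|u_j|$, we get

$$Ee^{u^\top\delta}=E\prod_l\cosh(b_lu_{j_l})\le\prod_le^{b_l^2/2}.\qquad∎$$

*Proof of Proposition 1.* We use the Gibbs variational inequality, $\log E_\pi e^g\ge E_Qg-{\rm KL}(Q\|\pi)$.

Condition on $W=w$, and let $\pi_w$ be the posterior law of $\delta$. Since $\Delta=\|\theta\|^2-\|\delta\|^2$, Lemma 1 can be rewritten as

$$E_{\pi_w}\exp\{(a-w)^\top\theta+f(w)+\Delta/2\}\le1,\qquad a\in A .$$

Let $Q=\pi_w(\cdot\mid B)$ for an event $B$ with $\pi_w(B)>0$, and put $m=E_Q\theta$. The Gibbs inequality gives, for every $a\in A$,

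$$(w-a)^\top m\ge f(w)+\tfrac12E_Q\Delta+\log\pi_w(B).$$

The right side does not involve $a$. We may therefore take $a$ to be the projection of $w+c\theta$ on $A$, and then average over $\theta\sim Q$. By the Cauchy–Schwarz inequality,

$$\|m\|\{E_QF(w+c\theta)^2\}^{1/2}\ge c\|m\|^2+f(w)+\tfrac12E_Q\Delta+\log\pi_w(B).\tag{S.3}$$

Since $xy-cx^2\le y^2/(4c)$, it follows that

$$E_Q\Big\{\frac{F(w+c\theta)^2}{4c}-f(w)-\frac\Delta2\Big\}\ge\log\pi_w(B).$$

Take $B$ to be the event that the expression in braces is at most $-t$. Then $\pi_w(B)\le e^{-t}$, and averaging over $w$ proves the first claim.

Next take $Q=\pi_w$ in (S.3) and average over $w$. Since $E\Delta=0$, Cauchy–Schwarz gives

$$\{R\cdot EF(W+c\theta)^2\}^{1/2}\ge cR+D.$$

The right side is at least $\max\{2(cRD)^{1/2},cR\}$. This proves the second claim if $R>0$. If $R=0$, the display forces $D=0$. ∎

*Proof of Theorem 2.* Let $e^*=E\log(1/P^*)$ under $\delta$. For $s\in(0,1)$, validity gives $E_0\{(P^*)^{s-1}\}\le1/s$. The Gibbs inequality then gives $(1-s)e^*\le D+\log(1/s)$. If $e^*>1$, take $s=1/e^*$ to obtain

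$$D\ge e^*-1-\log e^*\ge(\sqrt{e^*}-1)^2 .$$

In all cases, therefore, $\mathcal E(P^*;\delta)\le\sqrt{2D}+\sqrt2$.

The expected evidence of $P_{\rm dSPU}$ is at least $(ET^2)^{1/2}-d_p$. It thus suffices to show that $ET^2\ge2D$ at the enlarged signal. For (i), this is Proposition 1 with $c=1/2$.

For (ii), write $D(\cdot)$ for the divergence associated with a signal. It equals $\tfrac12E\|\theta\|^2$ minus the mutual information between $\theta$ and $\theta+G$. Let $\theta_0=\theta-E\theta$, and let $\theta_0'$ be an independent copy. Then

$$D(\theta)=\tfrac12\|E\theta\|^2+D(\theta_0),\qquad D(\theta_0-\theta_0')\ge2D(\theta_0).$$

The inequality follows from the chain rule, because revealing one of two independent inputs can only increase the information about the other.

The signal $\theta_0-\theta_0'$ has i.i.d. symmetric effects. Convexity and evenness of $F^2$, followed by Proposition 1 with $c=1/4$, give

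$$EF(G+\tfrac52\theta_0)^2\ge EF\{G+\tfrac54(\theta_0-\theta_0')\}^2\ge2D(\theta_0).$$

Finally, $E\theta$ is a multiple of $H\mathbf 1$ and is therefore orthogonal to $A$. Hence

$$EF(G+\tfrac52\theta)^2=\tfrac{25}4\|E\theta\|^2+EF(G+\tfrac52\theta_0)^2\ge2D(\theta).\qquad∎$$

For Remark 1, the conclusion of Lemma 1 follows from independence and the arithmetic–geometric mean inequality. The bound (S.2) follows from (F1) and (F4), and $E\Delta=0$ still holds. The rest of the argument is unchanged.

*Proof of Corollary 1.* Let $\Pi$ be the projection on $A$, and let $W'=2\theta+G$. Then $e=H\hat w=W'-\Pi W'$ has norm $F(W')$. The projection inequality $e^\top(\Pi W'-\Pi G)\ge0$ gives $2e^\top\theta\ge\|e\|^2-\|e\|F(G)$. Hence

$$\|\theta\|^2-\|\theta-e/2\|^2\ge\{\|e\|^2-2\|e\|F(G)\}/4 .$$

By (S.2), the expectation is at least $(x^2-2xd_p)/4$, where $x^2=EF(W')^2$. This is increasing for $x\ge d_p$, and $x^2\ge R$ by Proposition 1. ∎

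### S4. Proof of Theorem 3

It suffices to treat every sequence of fixed magnitudes $b_1\ge\cdots\ge b_p\ge0$. The bounds then hold uniformly over magnitudes and can be integrated. Put

$$\Omega=E\theta\theta^\top=\frac{\|b\|^2}{p}HH^\top,\qquad v=\|\Omega\|_F,\qquad\lambda=\lambda_{\max}(\Omega),\qquad t_\alpha=d_p+\sqrt{2\ell}.$$

The test rejects when $F\ge t_\alpha$. For $b\ne0$, C2 states that $\lambda=o(v)$.

For a positive semidefinite matrix $M$, split $\theta^\top M\theta$ into its diagonal part $\sum_lb_l^2h_{j_l}^\top Mh_{j_l}$ and the remainder. The diagonal part has mean ${\rm tr}(M\Omega)$, and the remainder has mean zero. Moreover,

$${\rm var}(\text{diagonal})\le b_1^2\|M\|_{\rm op}{\rm tr}(M\Omega),\qquad{\rm var}(\text{remainder})\le4\,{\rm tr}\{(M\Omega)^2\}.\tag{S.4}$$

The first bound uses the nonpositive covariances of sampling without replacement. For the second, averaging over signs gives the variance $2\sum_{l\ne l'}b_l^2b_{l'}^2E(h_{j_l}^\top Mh_{j_{l'}})^2$. Each expectation here is at most ${\rm tr}\{(MHH^\top)^2\}/\{p(p-1)\}$. Taking $M=I$ shows that $E\Delta^2\le4v^2$.

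Every $a\in A$ satisfies $a^\top\Omega a\le{\rm tr}\,\Omega$, by the constraint $\gamma=2$. Let $W'=G+C\theta$ and $r_C=(1+C\sqrt\lambda)v$. Convexity of the quadratic form and Chebyshev's inequality give

$$2\|\Omega W'\|F(W')\ge W'^\top\Omega W'-{\rm tr}\,\Omega=C^2\theta^\top\Omega\theta+O_P(r_C),\qquad\|\Omega W'\|=O_P(r_C).\tag{S.5}$$

The maximum constraint gives

$$F(W')\ge C|h_{j_1}^\top\theta|-\sqrt{2J}-O_P(1).\tag{S.6}$$

Convexity of $F$ also gives

$$F(G+C\theta)\le\max\{F(G),F(G+C'\theta)\}\qquad(0\le C\le C').\tag{S.7}$$

**LEMMA 2.** *Assume C1 and fix $C>C_\kappa$. There is $\epsilon\in(0,1)$ such that the event $\mathcal R=\{F(G+C\theta)\ge(1+\epsilon)t_\alpha\}$ has the following properties.*

*(a) If $v=o(\ell)$, then $\Pr(\mathcal R)\ge\Pr\{f(G+\theta)\ge(1-\epsilon)\ell\}-o(1)$.*

*(b) If $\liminf v/\ell>0$ and $\lambda=o(v)$, then $\Pr(\mathcal R)\to1$.*

*Proof.* (a) Here $\Delta=o_P(\ell)$. Apply Proposition 1 with $t=\sqrt\ell$. Outside an event of vanishing probability, $f(G+\theta)\ge(1-\epsilon)\ell$ implies

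$$F(G+C\theta)^2\ge4(C-1)(1-2\epsilon)\ell.$$

By C1, $t_\alpha^2\le\{4(C_\kappa-1)+o(1)\}\ell$. Any sufficiently small $\epsilon$ will do.

(b) By passing to subsequences, we may assume that either $b_1^2=O(v)$ or $b_1^2/v\to\infty$.

In the first case, (S.4) with $M=\Omega$ gives $\theta^\top\Omega\theta=\{1+o_P(1)\}v^2$. Also $r_C=o(v^{3/2})$. Thus (S.5) gives $F(W')/\sqrt v\to\infty$ in probability.

In the second case, $h_{j_1}^\top\theta=\pm b_1+\xi$, where

$$E\xi^2\le\frac{\|b\|^2\,{\rm tr}(\Sigma^2)}{p(p-1)}\le \frac{2v^2}{b_1^2}=o(b_1^2).$$

Since $J=O(v)$, (S.6) gives the same conclusion. In both cases $t_\alpha=O(\sqrt v)$, which proves (b). ∎

Part (i) of the theorem follows from Lemma 2 and (S.1), by taking subsequences along which $v/\ell$ converges in $[0,\infty]$.

For part (ii), recall that $\Pr\{F(G)\ge t_\alpha\}\le\alpha\to0$. Lemma 2 and (S.7) then leave only the case $\liminf v/\ell>0$ with $\lambda\asymp v$. We distinguish two subcases.

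Suppose that $\liminf b_1^2/v>0$. The random sign of $b_1$ makes $|h_{j_1}^\top\theta|\ge b_1$ with probability at least $1/2$. Since $C\to\infty$, (S.6) gives power at least $1/2-o(1)$.

Suppose instead that $b_1^2=o(v)$, and let $e$ be a leading unit eigenvector of $\Omega$. Given the positions, $e^\top\theta$ is a sum of independent symmetric terms of size $o(\sqrt\lambda)$. Its conditional variance is $\{1+o_P(1)\}\lambda$, by (S.4) with $M=ee^\top$. Hence $e^\top\theta/\sqrt\lambda$ is asymptotically standard normal. Since $\theta^\top\Omega\theta\ge\lambda(e^\top\theta)^2$, (S.5) gives $F(W')/\sqrt v\to\infty$ in probability. ∎

### S5. Proof of Theorem 4

If $Y$ is independent of $\mathbb X$, then $U\sim N(0,\Sigma)$ given $Y$, provided $r\ne0$. Validity therefore follows from Theorem 1.

For power, assume $\beta\ne0$. Write $X_i=g_i^\top H$ with $g_i\sim N(0,I_k)$, and put

$$\vartheta=H\beta,\qquad s=\|\vartheta\|,\qquad s_0=\|\beta\|,\qquad \mathcal I=\sum_i\mu_i(1-\mu_i)\asymp n,\qquad\theta=\sqrt{\mathcal I}\,\vartheta .$$

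Then $Es^2=s_0^2\to0$. Define $v$ as in S4, with $\delta=\sqrt{\mathcal I}\beta$. Fix $C'<C$ and $\tau>1$ such that $C'/\tau>C_\kappa$.

**Step 1: the scores under $C\beta$.** We have $U=H^\top W$, where $W=\sum_ir_ig_i/\|r\|$. Let $e$ be a unit vector with $\vartheta=se$. Given $(\beta,Y)$, the part of $W$ orthogonal to $e$ is standard normal.

Under the same conditioning, the variables $e^\top g_i$ are independent with bounded variances. Bayes' formula and a Taylor expansion of $\psi$ show that their means are $Cs(Y_i-\mu_i)+O(s^2)$. By C4, both $\|r\|^2$ and $r^\top(Y-\mu)$ equal $\mathcal I+o_P(n)$. Consequently,

$$W=G+\{C+o_P(1)\}\theta+O_P(1)e,$$

with $G$ standard normal and independent of $\beta$. By (S.7) and the Lipschitz property, for any fixed $\epsilon>0$,

$${\rm Pow}({\rm dSPU};C\beta)\ge\Pr\{F(G+C'\theta)\ge(1+\epsilon)t_\alpha\}-o(1).$$

Apply Lemma 2 to the signal $\tau\theta$ with factor $C'/\tau$. Along a subsequence with $\liminf v/\ell>0$, the power tends to one. We may therefore assume that $v=o(\ell)$. It remains to prove, for each fixed $\epsilon\in(0,1)$, that

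$${\rm Pow}(\phi;\beta)\le\Pr\{f_\tau(G+\tau\theta)\ge(1-\epsilon)\ell\}+o(1),\tag{S.8}$$

where $f_\tau$ is the normal log likelihood ratio for the signal $\tau\theta$.

**Step 2: a reference null.** Put $\zeta=s_0^{-1/2}v/\mathcal I$. Since $s^2-s_0^2=\Delta/\mathcal I$, (S.4) gives $\Pr(|s^2-s_0^2|>\zeta)\le4s_0$. Since $v\le\min(\ell,\mathcal Is_0^2)$ eventually, we have $\zeta\to0$ and $n\zeta^2=o(\ell)$.

Condition the prior on $|s^2-s_0^2|\le\zeta$. This changes probabilities by $o(1)$ and increases $f_\tau$ by at most $o(1)$. It therefore suffices to prove (S.8) for the conditioned prior.

As the reference null, take independent $Y_i$, independent of the $g_i$, with means $\bar\mu_i=E\psi(\eta_i+s_0N)$, where $N\sim N(0,1)$. The test $\phi$ has level $\alpha$ under this law. The likelihood ratio of observation $i$ is $1+t_{i,\vartheta}$, where

$$t_{i,\vartheta}=\frac{(Y_i-\bar\mu_i)\{\psi(\eta_i+g_i^\top\vartheta)-\bar\mu_i\}}{\bar\mu_i(1-\bar\mu_i)}.$$

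For two parameter values, let $\rho=\vartheta^\top\vartheta'$. For jointly normal variables with fixed variances, differentiating $E\{a(N_1)b(N_2)\}$ in the covariance gives $E\{a'(N_1)b'(N_2)\}$. Also, $E\psi(\eta_i+sN)$ and $E\psi'(\eta_i+sN)$ are Lipschitz functions of $s^2$. A Taylor expansion in $\rho$ thus gives, uniformly,

$$E_0\,t_{i,\vartheta}t_{i,\vartheta'}=w_i\rho+O(\rho^2+\zeta^2),\qquad w_i=\{1+o(1)\}\mu_i(1-\mu_i).\tag{S.9}$$

Here $w_i$ does not depend on $\vartheta$ or $\vartheta'$.

**Step 3: comparison of one block.** Partition the observations into blocks of sizes between $K$ and $2K$, where $K$ is a large constant. For a block $B$, let $\mathcal I_B=\sum_{i\in B}\mu_i(1-\mu_i)\asymp K$.

Let $\nu$ be any distribution on the support of the conditioned prior. Let $1+\xi$ be the $\nu$-mixture likelihood ratio of the block. Let $1+\xi'$ be that of one observation from $N(\tau\sqrt{\mathcal I_B}\vartheta,I_k)$. We claim that for large $n$, uniformly in $\nu$ and $z\in[0,1]$,

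$$E_0\frac{\xi^2}{1+z\xi}\le E_0\frac{\xi'^2}{1+z\xi'}+O(\zeta^2).\tag{S.10}$$

Put

$$S=\int\vartheta\vartheta^\top d\nu,\qquad m_1=\Big\|\int\vartheta\,d\nu\Big\|^2,\qquad m_2=\|S\|_F^2=o(1).$$

Then $m_1$ and $m_2$ are the means of $\rho$ and $\rho^2$ under $\nu\otimes\nu$. From (S.9), the inequality $1+x\le e^x$, and $|\rho|=o(1)$,

$$E_0\xi^2\le\{1+o(1)\}\{\mathcal I_Bm_1+(\tfrac12\mathcal I_B^2+c_1K)m_2\}+O(\zeta^2),\tag{S.11}$$

where $c_1$ does not depend on $K$.

Next, $|\xi|$ is at most a constant times $\sum_{i\in B}\{(g_i^\top Sg_i)^{1/2}+s_0\}$, and ${\rm tr}\,S=o(1)$. The sixth central moment of $g_i^\top Sg_i$ is $O(m_2^3)$. Hence $\Pr_0(|\xi|>\epsilon')=O(m_2^3)$ for any fixed $\epsilon'\in(0,1)$.

Because $1+t_{i,\vartheta}\ge\tfrac12\exp(-|\eta_i|-|g_i^\top\vartheta|)$, Jensen's inequality gives $E_0(1+\xi)^{-2}=O(1)$. On the event $\{\xi<-\epsilon'\}$, the integrand on the left of (S.10) is at most $(1+\xi)^{-1}$. By Cauchy–Schwarz,

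$$E_0\frac{\xi^2}{1+z\xi}\le\frac{E_0\xi^2}{1-\epsilon'}+o(m_2).\tag{S.12}$$

For the normal observation, let $q$ be the projection of $\xi'$ on the Hermite polynomials of degrees one and two. Then

$$E_0q\xi'=E_0q^2=\tau^2\mathcal I_Bm_1+\tfrac12\tau^4\mathcal I_B^2m_2 .$$

Since $E_0\xi'^2=o(1)$, hypercontractivity gives $E_0(q^2|\xi'|)=o(E_0q^2)$. By Cauchy–Schwarz,

$$E_0\frac{\xi'^2}{1+z\xi'}\ge\frac{(E_0q\xi')^2}{E_0\{q^2(1+z\xi')\}}\ge\{1-o(1)\}E_0q^2 .$$

Because $\tau>1$, this bound together with (S.11) and (S.12) proves (S.10), once $\epsilon'$ is small and $K$ is large.

**Step 4: replacement of all blocks.** We use Lindeberg's replacement method; see Korada and Montanari (2011) for related uses with likelihoods.

Let $\Phi_x(y)=y^2/(y+e^x)$. For any likelihood ratio $\Lambda$,

$$E_0\Phi_x(\Lambda)=E_{\rm alt}\,\psi(\log\Lambda-x).$$

Replace the logistic blocks by their normal counterparts one at a time. Given the other blocks, the likelihood ratio is $\Lambda_-(1+\xi)$ before a replacement and $\Lambda_-(1+\xi')$ after it. Here $\Lambda_-$ is the likelihood ratio of the other blocks, and $\nu$ is the posterior based on them.

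With $z=\Lambda_-/(\Lambda_-+e^x)$, averaging over the current block gives

$$E_0\Phi_x\{\Lambda_-(1+\xi)\}-\Phi_x(\Lambda_-)=\Lambda_-z(1-z)^2\,E_0\frac{\xi^2}{1+z\xi},$$

and likewise for $\xi'$. We have $E_0\Lambda_-=1$ and $\int z(1-z)^2dx\le1$.

Sum (S.10) over the blocks and average over $x\in[(1-\epsilon/2)\ell,(1-\epsilon/4)\ell]$. The total error is $O(n\zeta^2/\ell)=o(1)$. By sufficiency, the normal blocks together have log likelihood ratio $f_\tau$. Thus, for some $x$ in this interval,

$$E_{\rm alt}\,\psi(\log\Lambda_{\rm logistic}-x)\le E_{\rm alt}\,\psi(f_\tau-x)+o(1).$$

By (S.1), the left side is at least ${\rm Pow}(\phi;\beta)-o(1)$. The right side is at most $\Pr_{\rm alt}\{f_\tau\ge(1-\epsilon)\ell\}+o(1)$. This proves (S.8). ∎

### S6. Proof of Theorem 5

Let $t=27\omega\sqrt\ell=o(\ell)$ and $\rho=t/(\ell\sqrt p)$. Let $s$ have $p/2$ entries equal to $1$ and $p/2$ equal to $-1$, and set

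$$\Sigma=(1-\rho)I+\rho ss^\top .$$

Its largest eigenvalue is $o(\sqrt p)$, so C2 holds. Let the $\delta_j$ be i.i.d. centered normal with variance $27\sqrt{\ell/p}$.

For i.i.d. $N(0,\sigma^2)$ effects, $U\sim N(0,\Sigma+\sigma^2\Sigma^2)$. Equivalently,

$$U=\sqrt a\,G+\sqrt b\,Ns,$$

where $G$ and $N$ are independent standard normal, and

$$a=(1-\rho)\{1+\sigma^2(1-\rho)\},\qquad b=\rho\{1+2\sigma^2(1-\rho)+\sigma^2p\rho\}.$$

*The dSPU test.* The squared norm of the part of $U$ orthogonal to $s$ is distributed as $a\chi^2_{p-1}$. Consider the test that rejects when it exceeds $(1-\rho)(p+2\sqrt{p\ell}+2\ell)$. This test has level $\alpha$ by the standard chi-square tail bound.

Its power tends to one when $\sigma^2=3\sqrt{\ell/p}$, that is, against $\delta/3$. Since $3>C_1$, Theorem 3(i) gives ${\rm Pow}({\rm dSPU};\delta)\to1$.

*Marginal tests.* We first record an approximation. Han and Niles-Weed (2024, equation (1)) compare a random permutation of $G+ys$ with $p$ i.i.d. draws from $\tfrac12N(y,1)+\tfrac12N(-y,1)$. They show that the chi-square divergence is $O(y^4)$ for $|y|\le1$.

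By Taylor expansion, the chi-square divergence of this univariate mixture from $N(0,1+y^2)$ is $O(y^8)$. Hence, if $py^8\to0$, the randomly permuted vector is within $o(1)$ of $N\{0,(1+y^2)I\}$ in total variation.

Let $\pi(x)$ be the rejection probability of $\phi$ when $U=\sqrt{1-\rho}\,G+\sqrt\rho\,xs$. It is an even function of $x$, and $E\pi(N)\le\alpha$.

Under $\sqrt\omega\,\delta$, we have $\sigma^2=\rho\ell$ and $1\le b/\rho=o(\ell)$. Define $N_0>0$ by $1-\rho+\rho N_0^2=a+bN^2$. Then

$$N_0^2=(1-\rho)^2\ell+(b/\rho)N^2=\{1+o_P(1)\}\ell .$$

Since $p(\rho\ell)^4=t^4/p\to0$, the approximation applies, after rescaling, to both

$$\sqrt a\,G+\sqrt b\,Ns\qquad\text{and}\qquad\sqrt{1-\rho}\,G+\sqrt\rho\,N_0s .$$

Given $N$, the two approximating normal laws coincide. As $\phi$ is permutation invariant,

$${\rm Pow}(\phi;\sqrt\omega\,\delta)=E\pi(N_0)+o(1).$$

By a change of variables, the ratio of the density of $N_0$ to the half-normal density, evaluated at $N_0$, is at most $e^{N_0^2/2}N_0/|N|$. This is at most $e^{3\ell/4}$ with probability tending to one. Therefore $E\pi(N_0)\le e^{3\ell/4}\alpha+o(1)\to0$. ∎
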